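# Polynomially Competitive Branching at Fixed Accuracy for Dual Decomposition in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized branching rule for the dual decomposition of two-stage stochastic mixed-integer programs and compare it with the best tree of general disjunctions. At each node the rule samples one column of the Dantzig-Wolfe solution and builds a first-stage hyperplane from it. Suppose that the first-stage variables are continuous, lie in $[-1,1]^n$ and satisfy $m_1$ linear constraints, and that the scenario value functions are finite and $L$-Lipschitz. If any tree of first-stage hyperplanes with $S$ leaves proves a lower bound $\zeta$, then the rule proves $\zeta-\varepsilon L\sqrt n$ within $(2^{m_1+1}S)^{\mathrm{poly}(1/\varepsilon)}$ branchings in expectation. A similar guarantee holds for arbitrary compact scenario sets, with integer variables in both stages, against trees that may also branch on the scenario variables. In that case the competing tree is evaluated with its coupling constraints penalized at a finite rate, which enters the error. Neither node bound depends on the number of scenarios or variables. We show that variable branching has no such guarantee and that the exponent in the second result must grow polynomially with the inverse accuracy. The results concern lower bounds only, and our exponents are large.

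**Keywords** stochastic mixed-integer programming · dual decomposition · general disjunctions · competitive analysis

**Mathematics Subject Classification** 90C11, 90C15, 90C57, 90C60

## 1 Introduction

Dual decomposition (DD) bounds a stochastic mixed-integer program (SMIP) by solving its scenarios separately. Branching then reduces the remaining duality gap [3,11]. We study the problem

$$z^*=\min\Big\{\sum_{j=1}^N p_j\,q_j(x_j,y_j)\ :\ x_1=\dots=x_N,\quad (x_j,y_j)\in G_j\ \ \forall j\Big\},\tag{1}$$

where $x_j\in\mathbb R^n$, the $p_j>0$ are probabilities, and $q_j(x,y)=c^Tx+d_j^Ty$. Each $G_j$ is nonempty and compact. Typically it is given by variable bounds, integrality restrictions, $m_1$ rows $Ax\ge b$, and $m_2$ rows $T_jx+W_jy\ge b_j$. We write $|\cdot|$ for the Euclidean norm and fix $R>0$ such that $|x|\le R$ for all $(x,y)\in\bigcup_jG_j$. The scenario value functions are

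$$f_j(x):=\min\{q_j(x,y):(x,y)\in G_j\}.$$

At a node whose first-stage region is a closed convex set $P$, the DD bound is

$$z(P):=\sup_{\sum_j\lambda_j=0}\ \sum_{j=1}^N\min\{p_jq_j(x,y)-\lambda_j^Tx:\ (x,y)\in G_j,\ x\in P\}.\tag{2}$$

Carøe and Schultz [3] branch on first-stage variables. Lulli and Sen [14] use branch-and-price, which also branches in the second stage. Kim and Dandurand [11] choose a first-stage variable by the dispersion of the Dantzig-Wolfe columns, and they report much smaller trees. They propose as future work to extract *general* disjunctions from the structure and the solutions of an SMIP. The existing guarantees are of a different kind. They give finite termination or convergence [1,3,11,20], or they bound the tree size for random binary packing instances [6]. None of them says whether a rule finds a small tree when one exists.

Results for integer programming suggest that this is difficult. Selecting a best general disjunction at a single node is NP-hard [15], and the size of a smallest variable-branching tree is hard to approximate [9]. The closest positive result we know is the search procedure of Beame and Pitassi [2]. It takes time $n^{O(\log S)}$ and competes only with trees of size $S$ that branch on single binary variables.

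We show that an additive error in the bound changes this picture for DD. The Dantzig-Wolfe columns contain enough information to compete with general disjunctions, and one random column per node suffices. To our knowledge, this is the first such guarantee that is polynomial in the size of the competing tree and independent of the dimension. Our contributions are as follows.

- We introduce *column branching*. The rule needs only the radius $R$ and an accuracy parameter $\kappa$, and it preserves the decomposition by scenario.
- For every problem (1), the rule comes within $8LR/\kappa$ of the bound of any $S$-leaf tree after at most $(2S)^{18\kappa^8}$ expected branchings (Theorem 1). The competing tree may use first-stage hyperplanes and arbitrary disjunctions on the scenario variables. Its bound is computed with nonanticipativity and the first-stage branching constraints penalized at rate $L$.
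- For a continuous first stage in $[-1,1]^n$ and finite $L$-Lipschitz value functions, no penalty is needed. The rule comes within $\varepsilon L\sqrt n$ of the exact DD bound of every $S$-leaf first-stage tree after $(2^{m_1+1}S)^{\mathrm{poly}(1/\varepsilon)}$ expected branchings (Theorem 2).
- We give instances on which variable branching in both stages needs $2^{\Omega(n)}$ nodes to reach a bound that column branching reaches with $O(1)$ expected nodes. We also show that no first-stage rule can reduce the exponent of Theorem 1 below order $\kappa^{2/3}/\log\kappa$.

The error in Theorem 2 has a natural scale. If each first-stage variable changes the cost at rate at most $\ell$, we may take $L=\ell\sqrt n$, and the error is $\varepsilon\ell$ per variable.

Section 2 defines the dispersion measure behind the analysis. Section 3 presents the rule, and Section 4 proves the two theorems. Section 5 gives the lower bounds, and Section 6 concludes.

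## 2 Dantzig-Wolfe Solutions and Their Dispersion

A *plan* is a tuple $\mu=(\mu_1,\dots,\mu_N)$ of finitely supported probability distributions, with $\mu_j$ on $G_j$, whose first-stage components have a common mean $\hat x$. Its support points are its *columns*. Its *value* is $z(\mu):=\sum_jp_j\,\mathbb E_{\mu_j}q_j$. By the standard primal characterization of the Lagrangian dual [3], $z(P)$ is the least value of a plan whose columns have first-stage parts in $P$. It is $+\infty$ if no such plan exists. An average of plans is again a plan.

A *random column* $\mathbf x$ is obtained by drawing a scenario $\mathbf j$ from $p$, drawing a column from $\mu_{\mathbf j}$, and keeping the first-stage part. A *label* is a random variable $\Lambda$ with finitely many values, defined jointly with $\mathbf x$. We write $\mathrm H(\Lambda)$ for its entropy, in natural logarithms.

**Definition 1** A plan is *$(h,\beta)$-diffuse* if every label with $\mathrm H(\Lambda)\le h$ satisfies

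$$\mathbb E\,\big|\mathbb E[\mathbf x\mid\Lambda]-\hat x\big|^2\le\beta^2 .$$

The columns of a diffuse plan may be far from $\hat x$. However, when they are split into at most $e^h$ groups, the group means are close to $\hat x$ on average. The dispersion of [11] is $\rho_i=\mathbb E|\mathbf x_i-\hat x_i|$, which measures the same effect in coordinate $i$ for the one-bit label $\mathbf 1[\mathbf x_i>\hat x_i]$.

We write $\mathrm{KL}$ for relative entropy and use its standard properties [5]. We also use two facts about log-concave functions.

- Marginals of log-concave functions are log-concave [18].
- A log-concave density gives mass at least $1/e$ to every closed halfspace that contains its mean [13, Lemma 5.12].

## 3 Branch-and-Bound Methods with Dual Decomposition

### 3.1 Competing Branching Methods

A *first-stage tree* $\mathcal T$ is a finite binary tree with root region $\mathbb R^n$. Each internal region $P$ is split into $P\cap\{u^Tx\le u_0\}$ and $P\cap\{u^Tx\ge u_0\}$, where $u\ne0$ and $u_0$ are arbitrary. The bound $z(\mathcal T)$ is the minimum of $z(P)$ over the leaves.

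To allow second-stage branching, let $G:=G_1\times\dots\times G_N$. A *scheme* with $S$ leaves is a family $\mathcal T=(P^s,\Gamma^s)_{s=1}^S$ in which $P^s\subseteq\mathbb R^n$ is closed and convex, $\Gamma^s\subseteq G$ is arbitrary, and the sets $P^s\times\Gamma^s$ cover $\mathbb R^n\times G$. Any tree that mixes first-stage hyperplanes with splits of $G$ gives a scheme. This includes branch-and-price and disjunctions that involve several scenarios.

For $L\ge0$, define the penalized leaf bound

$$z_L(P,\Gamma):=\inf\ \sum_{j=1}^Np_j\Big(\mathbb E\,q_j(x_j,y_j)+L\,\mathbb E\,\mathrm{dist}(x_j,P)+L\,|\mathbb Ex_j-\bar x|\Big).\tag{3}$$

The infimum is over $\bar x\in\mathbb R^n$ and finitely supported distributions of $(x_j,y_j)_{j=1}^N$ on $\Gamma$. It is $+\infty$ if $P$ or $\Gamma$ is empty. Put $z_L(\mathcal T):=\min_sz_L(P^s,\Gamma^s)$. Every feasible solution lies in some leaf, so $z_L(\mathcal T)\le z^*$.

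For a branch-and-price leaf with $P=\mathbb R^n$, (3) is the Lagrangian bound with multipliers restricted to $|\lambda_j|\le Lp_j$. For a feasible mixed-integer linear problem and a tree of linear disjunctions, exact penalization in linear programming shows that $z_L(\mathcal T)$ equals its unpenalized counterpart once $L$ is large enough. The required $L$ depends on the tree.

### 3.2 New Branching Method

Each node carries a region $P$ and an *anchor* $v\in\mathbb R^n$.

**Algorithm 1** Column Branching, with parameter $\kappa\ge2$

1. Set $\tau\leftarrow R^2/\kappa^2$. Create the root with region $\mathbb R^n$ and anchor $0$.
2. Select a leaf $(P,v)$ with the smallest bound and set $z_{\rm LB}\leftarrow z(P)$. Stop if $z_{\rm LB}$ is infinite or has reached the desired value.
3. Draw a random column $\mathbf x$ from an optimal plan for $P$, and set $a\leftarrow\mathbf x-v$.
4. Create the *near child*, with region $P\cap\{x:a^T(x-v)\le\tau\}$ and anchor $v$.
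5. Create the *far child*, with region $P\cap\{x:a^T(x-v)\ge\tau\}$ and anchor $v+a/\kappa^2$. Go to Step 2.

Step 3 may use any optimal plan determined by the node, and different nodes use independent random seeds. Each branching adds one linear inequality to each scenario subproblem. Let $\mathrm{br}(\zeta)$ be the number of branchings needed to reach $z_{\rm LB}\ge\zeta$. From now on,

$$\beta:=2R/\kappa,\qquad\text{so that}\quad\beta^2=4\tau .$$

The anchor moves by the perceptron update [17]. Branching over perceptron updates also appears in learning theory [7]. The next proof resembles that of the sunflower lemma [8], with near-orthogonality in place of disjointness.

**Proposition 1** *Let $h\ge2$. If no plan of value less than $\zeta$ is $(h,\beta)$-diffuse, then $\mathbb E\,\mathrm{br}(\zeta)\le\exp(2\kappa^6h)$.*

*Proof* Consider the tree obtained by branching at every node with a finite bound. Call a node *open* if its bound is less than $\zeta$. The parent of an open node is open, and $\mathrm{br}(\zeta)$ is at most the number of open nodes.

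The *level* of a node is the number of far steps on its path from the root. We claim that every column $x$ available at a node of level $k$ satisfies

$$|x-v|^2\le R^2(1-k/\kappa^4).\tag{4}$$

This holds at the root and is inherited by near children. By induction $|a|\le R$, so in a far child

$$|x-v-a/\kappa^2|^2\le|x-v|^2-2\tau/\kappa^2+R^2/\kappa^4=|x-v|^2-R^2/\kappa^4 .$$

This proves (4). In particular, open nodes have level at most $\kappa^4$.

A *spine* is a sequence of nodes, each the near child of the previous one. All its nodes have the same anchor $v$. Put $T:=\lceil2e^{\kappa^2h}\rceil$. We show that, given the first node of a spine, its first $T$ nodes are all open with probability at most $1/2$.

Let $\sigma^2:=\tau/h$. The kernel $\exp(a^Ta'/\sigma^2)$ is positive semidefinite, so it equals $\langle\phi(a),\phi(a')\rangle$ for a map $\phi$ into a Hilbert space. For $|a|\le R$ we have $\|\phi(a)\|^2\le e^{\kappa^2h}$. Let $\mu^t$ and $a_t$ be the plan and the vector used at the $t$-th node. Let $\psi_t$ be the expectation of $\phi(a_t)$ given the earlier draws, and set

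$$Z:=\sum_{t=1}^T\big(\phi(a_t)-\psi_t\big),$$

where the terms for nodes that are not open are zero. The terms are martingale differences, so $\mathbb E\|Z\|^2\le Te^{\kappa^2h}\le T^2/2$. Hence $\|Z\|>T$ has probability at most $1/2$.

Suppose that all $T$ nodes are open and $\|Z\|\le T$. We derive a contradiction. Step 4 gives $a_s^Ta_t\le\tau$ for $s<t$, and therefore

$$\Big\|\frac1T\sum_t\phi(a_t)\Big\|^2\le e^h+\frac12 .$$

The plan $\mu:=\frac1T\sum_t\mu^t$ has value less than $\zeta$. Two independent random columns $\mathbf x,\mathbf x'$ of $\mu$ satisfy

$$\mathbb E\exp\frac{(\mathbf x-v)^T(\mathbf x'-v)}{\sigma^2}=\Big\|\frac1T\sum_t\psi_t\Big\|^2\le2\Big(e^h+\frac12\Big)+2\le e^{2h}.\tag{5}$$

Let $\Lambda$ be a label with $\mathrm H(\Lambda)\le h$. Consider one of its values, with probability $\pi$ and conditional mean $\tilde x$. Restrict the expectation in (5) to the event that both columns carry this value. Jensen's inequality gives $\pi^2\exp(|\tilde x-v|^2/\sigma^2)\le e^{2h}$. Taking logarithms and averaging over the values of $\Lambda$, we obtain

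$$\mathbb E\,\big|\mathbb E[\mathbf x\mid\Lambda]-v\big|^2\le\sigma^2\big(2h+2\mathrm H(\Lambda)\big)\le4\tau=\beta^2 .$$

Replacing $v$ by the mean $\hat x$ can only decrease the left side. Thus $\mu$ is $(h,\beta)$-diffuse, which is the contradiction.

Applying this bound to consecutive blocks of $T$ nodes shows that a spine contains at most $2T$ open nodes in expectation, given its first node. Each open node of level $k$ starts one spine of level $k+1$. Hence level $k$ has at most $(2T)^{k+1}$ open nodes in expectation. Since $2T\le e^{5\kappa^2h/4}$, the total is at most $2(2T)^{\kappa^4+1}\le\exp(2\kappa^6h)$. □

It remains to show that diffuse plans have large values. A first case is immediate, and it already gives a bound that is independent of $n$.

**Corollary 1** *Suppose that all $G_j$ have the same convex first-stage projection $X$. Suppose also that $f_j(x)=c^Tx+\varphi_j(\Pi_jx)$ on $X$, where $\Pi_j$ is an orthogonal projection of rank at most $m_2$ and $\varphi_j$ is $L$-Lipschitz. Then*

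$$\mathbb E\,\mathrm{br}(z^*-4LR/\kappa)\le\big(e^2N(1+2\kappa)^{m_2}\big)^{2\kappa^6}.$$

*Proof* Partition each $\Pi_jX$ into at most $(1+2\kappa)^{m_2}$ classes of diameter at most $\beta$. Label a random column by $\mathbf j$ and the class of $\Pi_{\mathbf j}\mathbf x$. Take $h=2+\ln N+m_2\ln(1+2\kappa)$. An $(h,\beta)$-diffuse plan $\mu$ then satisfies $\mathbb E|\Pi_{\mathbf j}(\mathbf x-\hat x)|\le2\beta$. Hence $z^*\le\sum_jp_jf_j(\hat x)\le z(\mu)+2L\beta$, and Proposition 1 applies. □

In the linear model, $\Pi_j$ is the projection onto the row space of $T_j$. The algorithm does not need to know these subspaces.

## 4 Comparison with General Disjunctions

We now show that no small tree can prove much more than the value of a diffuse plan. The idea is to place a Gaussian measure around $\hat x$. Some leaf must be large for this measure, and a large leaf has room for a slightly modified copy of the plan.

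### 4.1 A Partition Lemma

The next lemma combines a symmetrization in the spirit of Milman and Pajor [16] with Talagrand's proof of the dual Sudakov inequality [12, Section 3.3].

**Lemma 1** *Let $\gamma=\mathcal N(v,\sigma^2I)$, and let $Q$ be an open or closed convex set. Let $\nu$ be a probability measure on $Q$ with mean $\tilde x$ and $\mathrm{KL}(\nu\|\gamma)\le\Delta$. Then:*

*(i) $|\tilde x-v|^2\le2\sigma^2\Delta$.*

*(ii) Any ball of radius $r$ can be partitioned into at most $\exp(2\Delta+16r^2/\sigma^2)$ classes such that $\tilde x+x-x'\in Q$ whenever $x$ and $x'$ are in the same class.*

*Proof* We may assume that $v=0$, that $\sigma=1$, and that the ball is centered at $0$. The entropy inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\gamma)+\ln\mathbb E_\gamma e^F$ with $F(x)=\tilde x^Tx$ gives (i).

For (ii), let $\xi,\xi'$ be independent with law $\nu$, and put $\xi^\pm:=(\xi\pm\xi')/\sqrt2$. By rotation invariance, the law of $(\xi^+,\xi^-)$ has relative entropy at most $2\Delta$ with respect to $\gamma\otimes\gamma$. The function

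$$\Phi(u):=\gamma\{w:(u+w)/\sqrt2\in Q,\ (u-w)/\sqrt2\in Q\}$$

is log-concave. Given $\xi^+=u$, the vector $\xi^-$ lies in the set that defines $\Phi(u)$. The chain rule and Jensen's inequality therefore give

$$2\Delta\ge\mathbb E[-\ln\Phi(\xi^+)]\ge-\ln\Phi(\sqrt2\,\tilde x).$$

Thus the symmetric convex set $D:=\{w:\tilde x\pm w/\sqrt2\in Q\}$ has $\gamma(D)\ge e^{-2\Delta}$.

Let $t:=4\sqrt2$. Choose a maximal family of points $x^i$ in the ball such that the sets $tx^i+D$ are disjoint. Since $D$ is symmetric,

$$\gamma(tx^i+D)=e^{-t^2|x^i|^2/2}\int_D\cosh(t\,w^Tx^i)\,d\gamma(w)\ge e^{-16r^2-2\Delta}.$$

The family therefore has at most $e^{2\Delta+16r^2}$ members. By maximality, each point $x$ of the ball can be assigned to some $x^i$ with $t(x-x^i)\in2D$. Two points assigned to the same $x^i$ differ by an element of $(4/t)D=D/\sqrt2$. This proves (ii). □

### 4.2 Trees That Branch in Both Stages

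**Theorem 1** *For every problem (1), every $\kappa\ge2$, every $L\ge0$, and every scheme $\mathcal T$ with $S$ leaves, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{br}\big(z_L(\mathcal T)-8LR/\kappa\big)\le(2S)^{18\kappa^8}.$$

*Proof* Put $h:=9\kappa^2\ln(2S)$, and let $\mu$ be an $(h,\beta)$-diffuse plan. By Proposition 1, it suffices to prove that $z_L(\mathcal T)\le z(\mu)+4L\beta$.

Let $\sigma^2:=\beta^2/(2\ln(2S))$. Draw $g\sim\gamma:=\mathcal N(\hat x,\sigma^2I)$, columns $w_j=(x_j,y_j)\sim\mu_j$, and $\mathbf j\sim p$, all independently. Then $\mathbf x:=x_{\mathbf j}$ is a random column. Let $\mathbf s$ be the first index with $(g,w)\in P^{\mathbf s}\times\Gamma^{\mathbf s}$, and put $\pi_s:=\Pr[\mathbf s=s]$.

For each $s$ with $\pi_s>0$, evaluate (3) at $\bar x=\hat x$ and the conditional law of $w$ given $\mathbf s=s$. Averaging over $s$ gives

$$z_L(\mathcal T)\le z(\mu)+L\,\mathbb E\,\mathrm{dist}(\mathbf x,P^{\mathbf s})+L\sum_jp_j\,\mathbb E\big|\mathbb E[x_j\mid\mathbf s]-\hat x\big|.\tag{6}$$

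We first bound the distance term. The law of $g$ given $\mathbf s=s$ is supported on $P^s$ and has relative entropy at most $\ln(1/\pi_s)$ with respect to $\gamma$. Let $\tilde x^s$ be its mean, and apply Lemma 1 to the ball of radius $R$. Let $\Lambda$ consist of $\mathbf s$ and the class of $\mathbf x$ in the partition for $\mathbf s$. Then

$$\mathrm H(\Lambda)\le3\mathrm H(\mathbf s)+16R^2/\sigma^2\le3\ln S+8\kappa^2\ln(2S)\le h .$$

By Lemma 1(ii) and convexity, $\tilde x^{\mathbf s}+\mathbf x-\mathbb E[\mathbf x\mid\Lambda]\in P^{\mathbf s}$. Diffuseness and Lemma 1(i) now yield

$$\mathbb E\,\mathrm{dist}(\mathbf x,P^{\mathbf s})\le\mathbb E\big|\mathbb E[\mathbf x\mid\Lambda]-\hat x\big|+\mathbb E|\tilde x^{\mathbf s}-\hat x|\le\beta+\sigma\sqrt{2\ln S}\le2\beta .$$

For the last term of (6), put $V_j:=\mathbb E|\mathbb E[x_j\mid\mathbf s]-\hat x|^2$. Call scenario $j$ *heavy* if $p_j\ge1/(\kappa^2S)$. Consider the label that records $\mathbf s$, and also records $\mathbf j$ when $\mathbf j$ is heavy. It has at most $S(\kappa^2S+1)\le e^h$ values, so $\sum_{j\text{ heavy}}p_jV_j\le\beta^2$.

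For the other scenarios, Pinsker's inequality gives $V_j\le2R^2\,\mathrm I(w_j;\mathbf s)$, where $\mathrm I$ denotes mutual information. The $w_j$ are independent, so $\sum_j\mathrm I(w_j;\mathbf s)\le\mathrm H(\mathbf s)\le\ln S$. Therefore

$$\sum_{j\text{ not heavy}}p_jV_j\le\frac{2R^2\ln S}{\kappa^2S}\le\beta^2 .$$

By the Cauchy-Schwarz inequality, the last sum in (6) is at most $\sqrt2\,\beta$. Since $2+\sqrt2<4$, the proof is complete. □

### 4.3 First-Stage Trees with Exact Bounds

A tree with thin leaves may need a very large $L$ in Theorem 1. Under the next assumption we remove this dependence on the tree.

**Assumption 1** The first-stage projection of every $G_j$ is $X=\{x\in[-1,1]^n:Ax\ge b\}$, where $A$ has $m_1$ rows. Every $f_j$ is $L$-Lipschitz on $X$. We take $R=\sqrt n$.

This holds for some $L$ in the linear model when the first stage is continuous and every second-stage integer assignment can be completed for every $x\in X$. Any other bounded box can be rescaled to $[-1,1]^n$.

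A leaf of large Gaussian measure may miss $X$ entirely, so we must select the leaf more carefully. We do so by an adversary strategy in the style of the Prover-Delayer game [19].

**Lemma 2** *Let $X$ be compact and convex, let $v\in X$, and let $\gamma=\mathcal N(v,\sigma^2I)$. For every first-stage tree with $S$ leaves, there are a leaf $P$, an open convex set $Q$, an affine subspace $F$ of codimension at most $2\log_2S$, and a probability measure $\nu$ on $Q$ with mean in $F\cap X$, such that*

$$Q\cap F\cap X\subseteq P\qquad\text{and}\qquad\mathrm{KL}(\nu\|\gamma)\le4\ln(2S).$$

*Proof* Let $Q$ be open and convex, and let $x\in Q$. The function $\theta\mapsto\ln\int_Qe^{\theta^T(y-x)}d\gamma(y)$ is smooth, convex, and coercive. Its minimizer $\theta$, called the *tilt*, defines a log-concave probability measure $\nu_{Q,x}\propto e^{\theta^Ty}\mathbf 1_Q\,d\gamma$ with mean $x$. Write $J(Q,x):=\mathrm{KL}(\nu_{Q,x}\|\gamma)$. Every probability measure $\nu'$ on $Q$ with mean $x'$ satisfies

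$$\mathrm{KL}(\nu'\|\gamma)=\mathrm{KL}(\nu'\|\nu_{Q,x})+J(Q,x)+\theta^T(x'-x).\tag{7}$$

In particular, $J(Q,x)$ is the least relative entropy of a probability measure on $Q$ with mean $x$.

We walk down the tree in phases. A phase starts at a node with $S'$ leaves below it, together with a triple $(Q,F,x)$ that has three properties:

- $x\in Q\cap F\cap X$;
- $Q\cap F\cap X$ lies in the region of the node;
- the tilt $\theta$ of $\nu^0:=\nu_{Q,x}$ satisfies $\theta^T(y-x)=0$ for all $y\in F$.

The first phase starts at the root with $(\mathbb R^n,\mathbb R^n,v)$, where $\theta=0$ and $J=0$. During a phase we maintain an open convex set $Q'\subseteq Q$, initially $Q$, such that $Q'\cap F\cap X$ lies in the current region.

At an internal node, consider a child with the fewest leaves. Let $S''$ be its number of leaves and $V$ its branching halfspace. Put $\omega:=S''/(4S')$ and $Y:=V\cap F\cap X$. Let $\mathcal M$ be the set of means of probability measures $\nu'$ on $Q'$ with $\mathrm{KL}(\nu'\|\nu^0)\le\ln(1/\omega)$. This set is convex and contained in $Q'$.

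*Case 1: there is a point $x'\in Y\cap\mathcal M$.* Since $x'\in F$, equation (7) gives

$$J(Q',x')\le J(Q,x)+\ln(4S'/S'')\le J(Q,x)+3\ln(S'/S''),\tag{8}$$

where we used $S'\ge2S''$. Let $u$ be the normal of $V$, and let $\theta'$ be the tilt of $\nu_{Q',x'}$. Move to the smaller child and start a new phase with $(Q',F',x')$, where

$$F':=\{y\in F:\ u^Ty=u^Tx',\ \theta'^Ty=\theta'^Tx'\}.$$

The three properties hold because $F'\subseteq V$.

*Case 2: $Y\cap\mathcal M=\emptyset$.* Move to the other child. If $Y$ is empty, keep $Q'$. Otherwise, choose a closed halfspace $V'\supseteq Y$ whose interior misses $\mathcal M$. We have $\nu^0(Q'\cap V')\le\omega$, since otherwise the mean of $\nu^0$ conditioned on $Q'\cap V'$ would lie both in $\mathcal M$ and in the interior of $V'$. Replace $Q'$ by $Q'\setminus V'$. Now $Q'\cap F\cap X$ misses $V$, so it lies in the region of the new node.

The subtrees passed over during one phase are disjoint, so their values of $\omega$ sum to at most $1/4$. Hence $\nu^0(Q')\ge3/4$ throughout the phase.

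Case 1 occurs at most $\log_2S$ times, which bounds the codimension. By (8), the last phase starts with $J(Q,x)\le3\ln S$. It ends at a leaf $P$ with some set $Q'$. Every closed halfspace containing $x$ meets $Q'$ in $\nu^0$-mass at least $1/e-1/4>1/9$. In particular, $x\in Q'$.

Take $\nu:=\nu_{Q',x}$. Its density with respect to $\nu^0$ has the form $e^{\theta''^T(y-x)}\mathbf 1_{Q'}/Z$, and the halfspace bound gives $Z\ge1/9$. Thus $\mathrm{KL}(\nu\|\nu^0)=-\ln Z\le\ln9$. By (7), $\mathrm{KL}(\nu\|\gamma)\le3\ln S+\ln9\le4\ln(2S)$. The lemma holds with $Q'$ in the role of $Q$. □

**Theorem 2** *There are absolute constants $C_1,C_2$ with the following property. Suppose that Assumption 1 holds, let $0<\varepsilon\le1$, and set $\kappa=C_1\varepsilon^{-10}$. For every first-stage tree $\mathcal T$ with $S$ leaves, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{br}\big(z(\mathcal T)-\varepsilon L\sqrt n\big)\le\big(2^{m_1+1}S\big)^{C_2\varepsilon^{-92}}.$$

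*Proof* All constants in $O(\cdot)$ are absolute. In this proof, subscripts on vectors denote coordinates. For a random vector $\xi$, write $\|\xi\|:=(\mathbb E|\xi|^2/n)^{1/2}$. Fix $0<t\le1/2$ and put

$$\kappa:=2t^{-10},\qquad\eta:=t^3/7,\qquad r:=\lceil\eta^{-3}\rceil,\qquad M:=\lceil2/\eta\rceil .$$

Then $\beta=t^{10}\sqrt n$. Let $\mu$ be $(h,\beta)$-diffuse, where $h=O(t^{-32}(m_1+\ln2S))$ is specified in Step 3. We will construct a plan inside one leaf of $\mathcal T$ with value at most $z(\mu)+O(t)L\sqrt n$.

Apply Lemma 2 with $v=\hat x$ and $\sigma^2=\beta^2/(8\ln(2S))$. This gives $P,Q,F$ and a measure with mean $\tilde x$. By Lemma 1(i), $|\tilde x-\hat x|\le\beta$. Let $U$ consist of the rows of $A$ and at most $2\log_2S$ normals defining $F$. The set

$$K:=\{\delta:\ U\delta=0,\ \tilde x\pm\delta\in Q\}$$

is convex and symmetric, and

$$\delta\in K\ \text{ and }\ \tilde x+\delta\in[-1,1]^n\quad\Longrightarrow\quad\tilde x+\delta\in P\cap X.\tag{9}$$

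*Step 1: displacements that sum to zero.* Draw $\mathbf j\sim p$. Then draw $r$ independent columns from $\mu_{\mathbf j}$, with first-stage parts $x^1,\dots,x^r$ and average $\bar x$. Let

$$I:=\{i:\ |\tilde x_i|\le1-t^2,\ |\tilde x_i-\hat x_i|\le\eta/2\}.$$

Define $a^l_i:=(1-t)(x^l_i-\bar x_i)$ if $i\in I$ and $|\bar x_i-\tilde x_i|\le\eta$, and $a^l_i:=0$ otherwise. Then $\sum_la^l=0$. Every scenario has mean $\hat x$, so Hoeffding's inequality gives, for $i\in I$,

$$\Pr[\,|\bar x_i-\tilde x_i|>\eta\,]\le2e^{-r\eta^2/8}=O(t^{20}).\tag{10}$$

We need three properties:

(a) $|\tilde x_i+\lambda a^l_i|\le1-6\eta$ for $i\in I$ and $0\le\lambda\le1$.

(b) $\|\tilde x+a^l-x^l\|=O(t)$.

(c) $\|\mathbb E[a^l\mid\Lambda]\|=O(t^{10})$ for every label with $\mathrm H(\Lambda)\le h$.

Property (a) is clear if $a^l_i=0$. Otherwise, $\tilde x_i+\lambda a^l_i$ is within $\eta$ of $t\tilde x_i+(1-t)\big((1-\lambda)\tilde x_i+\lambda x^l_i\big)$. The latter has absolute value at most $1-t^3=1-7\eta$.

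For (b), the error in every coordinate is at most $2$ on the event in (10) and outside $I$. A coordinate in $I$ has error at most $\eta+2t$ off that event. At most $4\beta^2/\eta^2=O(t^{14})n$ coordinates have $|\tilde x_i-\hat x_i|>\eta/2$. In each remaining coordinate, $\tilde x_i$ and $\hat x_i$ are within $t^2$ and $2t^2$, respectively, of the same endpoint of $[-1,1]$. There $\mathbb E|x^l_i-\tilde x_i|\le3t^2$, and hence $\mathbb E(x^l_i-\tilde x_i)^2\le6t^2$. Summing these contributions proves (b).

For (c), each $x^l$ is a random column, so diffuseness gives $\|\mathbb E[x^l-\bar x\mid\Lambda]\|\le2t^{10}$. By (10), $a^l$ differs from the restriction of $(1-t)(x^l-\bar x)$ to $I$ by a vector of norm $O(t^{10})$.

*Step 2: types.* Let $\mathcal B$ be the set of vectors in $[-1,1]^n$ supported on $I$. The symmetric convex set $U\mathcal B$ has dimension at most $k:=m_1+2\log_2S$. By the standard volume bound, $2U\mathcal B$ is covered by at most $(1+4/\eta)^k$ translates of $\eta U\mathcal B$. We can therefore fix, for every $a\in2\mathcal B$, a point $\chi(a)\in a+\eta\mathcal B$ such that $U\chi(a)$ takes at most $(1+4/\eta)^k$ values.

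Apply Lemma 1(ii) to the ball of radius $6\sqrt n$, which contains all the points $2\chi(a)$. The *type* of $a$ consists of $U\chi(a)$ and the class of $2\chi(a)$. The logarithm of the number of types is $O(t^{-20}(m_1+\ln2S))$, and

$$a,a'\text{ have the same type}\quad\Longrightarrow\quad\chi(a)-\chi(a')\in\tfrac12K.\tag{11}$$

*Step 3: moving into the leaf.* Subtracting the mean of a type moves a displacement into $K$, but it may violate the box in a few coordinates. We switch those coordinates off, repeat, and average over the rounds.

Start with a constant label $\Lambda^0$ and the identity matrix $D^1$. For $s=1,\dots,M$, make the following definitions.

- The label $\Lambda^s$ consists of $\Lambda^{s-1}$ and the types of $D^sa^1,\dots,D^sa^r$.
- The conditional means are $\bar a^{l,s}:=\mathbb E[a^l\mid\Lambda^s]$.
- The matrix $D^{s+1}$ is obtained from $D^s$ by setting the $i$-th diagonal entry to zero whenever $\max_l|\bar a^{l,s}_i|>\eta$.

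Thus $D^s$ is determined by $\Lambda^{s-1}$. All these labels have entropy at most $Mr\cdot O(t^{-20}(m_1+\ln2S))=O(t^{-32}(m_1+\ln2S))$. We take $h\ge2$ to be this bound. Define

$$\xi^{l,s}:=\chi(D^sa^l)-\mathbb E[\chi(D^sa^l)\mid\Lambda^s],\qquad\delta^l:=\frac1M\sum_{s=1}^M\Big(\xi^{l,s}-\frac1r\sum_{l'=1}^r\xi^{l',s}\Big).$$

By (11) and convexity, $\xi^{l,s}\in\frac12K$. Hence $\delta^l\in K$. Moreover, $\delta^l$ is supported on $I$, and $\sum_l\delta^l=0$.

In the maximum norm, $\xi^{l,s}$ is within $2\eta$ of $D^s(a^l-\bar a^{l,s})$, and the latter vectors sum to zero over $l$. For fixed $i$ and $l$, the number $D^s_{ii}|\bar a^{l,s}_i|$ is at most $2$ and exceeds $\eta$ in at most one round. With $\bar D:=\frac1M\sum_{s=1}^MD^s$, it follows that

$$|\delta^l-\bar Da^l|_\infty\le4\eta+\eta+2/M\le6\eta.\tag{12}$$

The diagonal entries of $\bar D$ lie in $[0,1]$. By (a) and (12), $\tilde x+\delta^l\in[-1,1]^n$. By (9), $\tilde x+\delta^l\in P\cap X$.

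*Step 4: the new plan.* By (c) and Chebyshev's inequality, the expected fraction of coordinates that are ever switched off is at most $Mr\cdot O(t^{20})/\eta^2=O(t^2)$. Thus $\|\bar Da^l-a^l\|=O(t)$. Together with (b) and (12), this gives

$$\|\tilde x+\delta^l-x^l\|=O(t).$$

For scenario $j$, condition on $\mathbf j=j$, choose $l$ uniformly, and use the point $\tilde x+\delta^l$ with an optimal recourse decision. Since $\sum_l\delta^l=0$ for every outcome, every scenario has mean exactly $\tilde x$. We have therefore built a plan inside $P$. By the Lipschitz property,

$$z(\mathcal T)\le z(P)\le\frac1r\sum_l\mathbb E\,f_{\mathbf j}(\tilde x+\delta^l)\le z(\mu)+O(t)L\sqrt n .$$

Take $t=\varepsilon/C$ for a sufficiently large absolute constant $C$. Then every $(h,\beta)$-diffuse plan has value at least $z(\mathcal T)-\varepsilon L\sqrt n$. Proposition 1 completes the proof, since $2\kappa^6h=O(\varepsilon^{-92}(m_1+\ln2S))$. □

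## 5 Benchmarking Branching Methods

### 5.1 Variable Branching

Our first family is in the spirit of Jeroslow's example [10]. Let $x\in[-1,1]^n$ and $s(x):=\frac1n\sum_ix_i$. Scenario $0$ has probability $1/2$ and $f_0=2|s|$. Scenarios $1,\dots,n$ each have probability $1/(2n)$ and

$$f_j(x)=\min\{u\in[-2,2]:\ u\ge s-2y_j,\ u\ge-s-2(1-y_j),\ y_j\in\{0,1\}\}=-|s|.$$

The optimal value is $0$.

**Proposition 2** *For a suitable absolute constant $\kappa$, Algorithm 1 proves the bound $-0.3$ on these instances with $O(1)$ expected branchings, uniformly in $n$. Every DD tree that proves this bound by branching on the variables $x_i$ and $y_j$ has at least $2^{n/8}$ leaves.*

*Proof* The disjunction $s\le0$ or $s\ge0$ makes every $f_j$ linear on both leaves and proves the bound $0$. Theorem 2 applies with $S=2$, $m_1=0$, and $L\sqrt n=2$.

Now consider a variable-branching tree with fewer than $2^{n/8}$ leaves. Some leaf contains more than a $2^{-n/8}$ fraction of $\{\pm1\}^n\times\{0,1\}^n$. Each variable with a reduced domain halves this fraction, so fewer than $n/8$ variables are restricted in that leaf. Its box therefore contains points $x^\pm$ with $s(x^\pm)=\pm3/4$.

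Let each scenario with an unrestricted $y_j$ mix $x^+$ and $x^-$ equally, at cost $-3/4$. Let all other scenarios use the midpoint, at cost $0$. This plan has value at most $-\frac78\cdot\frac12\cdot\frac34<-0.3$. □

The lower bound holds for every choice of variables and branching points. It therefore covers the variable disjunctions of all three methods compared in [11].

### 5.2 Dependence on the Accuracy

Our second family adapts the sink function of [4]. Let $x\in[-1,1]^{k\times k}$, so that $R=k$, and put $\eta:=1/(2\sqrt k)$. There are two equally likely scenarios, with

$$f_1(x)=\min_i\max_l\,(\eta-x_{il})_+,\qquad f_2(x)=\min_l\max_i\,(\eta+x_{il})_+ .$$

Each is a mixed-integer linear program in which $k$ binary variables select a row or a column.

**Proposition 3** *These instances have a scheme with $k^2$ leaves and $z_L\ge\eta$ for $L=1$. Every first-stage tree with a positive bound has at least $\frac12(32/29)^k$ leaves. Consequently, if any first-stage branching rule satisfies Theorem 1 with exponent $e(\kappa)$ in place of $18\kappa^8$, then $e(\kappa)=\Omega(\kappa^{2/3}/\log\kappa)$.*

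*Proof* Enumerate the selected row $i$ and column $l$, with $P=\mathbb R^{k\times k}$ in every leaf. Let $\alpha_1$ and $\alpha_2$ be the means of the entry $x_{il}$ in the two scenarios. The objective in (3) is at least

$$\tfrac12(\eta-\alpha_1)+\tfrac12(\eta+\alpha_2)+\tfrac12|\alpha_1-\alpha_2|\ge\eta .$$

Let $Z_1$ and $Z_2$ be the zero sets of $f_1$ and $f_2$ in the box. If $z(P)>0$, the compact sets $\mathrm{conv}(Z_1\cap P)$ and $\mathrm{conv}(Z_2\cap P)$ are disjoint. Thus the part of $P$ in the box is a union of two convex sets, each of which misses $Z_1$ or $Z_2$.

By symmetry, consider a nonempty convex subset $C$ of the box that misses $Z_1$. Its projection onto any row misses the orthant $\{u:u\ge\eta\mathbf 1\}$. The projection therefore satisfies $w^Tu\le\eta\sum_lw_l\le|w|/2$ for some nonzero $w\ge0$. For a uniform sign vector $\xi$ we have $\mathbb E(w^T\xi)^4\le3|w|^4$, so the Paley-Zygmund inequality gives $\Pr[w^T\xi>|w|/2]\ge3/32$. The rows of a random vertex of the box are independent. Hence $C$ contains at most a $(29/32)^k$ fraction of the vertices, which proves the bound on the number of leaves.

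Finally, take $k=\lfloor(\kappa/17)^{2/3}\rfloor$. Then $8R/\kappa<\eta$, so the rule must prove a positive bound. This forces $(2k^2)^{e(\kappa)}+1\ge\frac12(32/29)^k$. □

In particular, the additive error in Theorem 1 cannot be removed while keeping a polynomial bound.

## 6 Summary and Directions of Future Work

We have shown that branching along a random Dantzig-Wolfe column is polynomially competitive with general disjunctions at fixed accuracy, under the hypotheses of Theorems 1 and 2. The node bounds do not depend on the number of scenarios or variables. Both theorems rest on one dichotomy. Either the rule reaches a target bound with a small tree, or some plan below the target is diffuse. In the second case, no small tree can exceed the target by more than the stated error.

The results count nodes and assume that (2) is solved exactly. They do not bound the work needed to find a good feasible solution. The exponents are far too large to predict running times, and we have not tested the rule numerically. Three questions remain open.

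- What is the best exponent in Theorem 1? It lies between $\kappa^{2/3}/\log\kappa$ and $\kappa^8$, up to constants.
- Does Theorem 2 extend to binary first-stage variables? At present only Theorem 1 covers them.
- Can the threshold $\tau$ be chosen adaptively, so that the rule needs no accuracy parameter?
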